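# Global Multi-Target Tracking by Finite Swarms via Kernel Density Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field feedback laws are designed for a density, but they run on finitely many agents that estimate this density from their own positions. Existing robustness results take the estimation error as given. We remove this assumption for the continuous-time tracking law of Lei, Dai and Shi. Consider $N$ reflected, speed-limited agents in a bounded convex domain of $\mathbb R^d$, with diffusion coefficient $D$ and Gaussian bandwidth $h$. Suppose that the desired density is regular, is bounded below, and can be followed strictly within the speed limit. If $\delta=h\sqrt{\ln(1/h)}/D+D/(Nh^{d+2})$ is small, then from every initial configuration the expected Kullback–Leibler error decays exponentially to $O(\delta)$, plus a reference-velocity error, and remains there for all time. The exponent $d+2$ is sharp for fixed $D$ different from the feedback gain, and walls can trap the swarm when $D$ is too small. On a torus, with analytic data and no speed limit, global tracking needs only $N\ge h^{-d-\theta}$ agents, for any $\theta>0$, when $\exp(-h^{-\beta})\le D\le h^2$ with $\beta=\beta(d,\theta)>0$ and $h$ is small.

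**Keywords:** mean-field feedback control; density tracking; kernel density estimation; finite swarms; Kullback–Leibler divergence

## 1. Introduction

A robotic swarm that monitors moving targets must keep redistributing itself for as long as its mission lasts. Mean-field methods make this task tractable by steering a density in place of individual agents [2]. Lei, Dai and Shi [1] encode the targets in a desired density $\rho_d$ with transport velocity $v_d$. They derive the law
$$u^\star=v_d+K\nabla\ln\rho_d-(K-D)\nabla\ln\rho ,$$
under which the Kullback–Leibler (KL) divergence of the swarm density $\rho$ from $\rho_d$ decays exponentially.

A finite swarm has no density, and the usual remedy is a kernel density estimate (KDE) [1,3,4]. The robustness results in [4] and [1, Theorem 4.1] bound the tracking error in terms of the estimation error. In closed loop, bounding the estimation error is the main difficulty. The agents are steered by the estimate that they generate, so they are not independent samples. Moreover, the logarithmic gradient of a KDE with bandwidth $h$ has a bias of order $1/h$ near a wall, and it gives no repulsion between coincident agents.

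Several recent works treat finitely many agents. Kalise, Moschen and Pavliotis [5] stabilize a stationary density on a torus using finitely many empirical moments. Their guarantee is local in the initial configuration and holds for exponentially long times. For $D=0$, KDE feedback is the diffusion velocity method of Degond and Mustieles [6]. Agazzi, Bruno, Pasqualotto and Rigollet [7] prove its uniform-in-time convergence with a Bessel–Yukawa kernel, for smooth positive densities and for independently sampled particles on the circle. Balasubramanian [8] obtains time-averaged bounds for related particle systems under assumptions along their trajectories.

In this paper, we analyze the closed loop formed by the agents and their Gaussian KDE, in continuous time and in every dimension $d\ge2$. The desired density is assumed to be regular and bounded below. Our contributions are the following.

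(i) We prove global tracking for all time in any bounded convex domain, with the uncorrected KDE, the reflection and the saturation used in [1] (Theorem 3.1). The reference motion must lie strictly within the speed limit, and the noise must satisfy $h\sqrt{\ln(1/h)}\ll D\ll Nh^{d+2}$. The gain $K>0$ and the initial positions are arbitrary. The convergence rate does not depend on $N$, $h$ or $D$.

(ii) We identify two ways in which this controller fails. For fixed $D\ne K$ and $h=N^{-a}$, it tracks when $0<a<1/(d+2)$, but it loses all effect on the mean distribution when $1/(d+2)<a<1/d$ (Theorem 4.1). When the noise is below $h^2$ by a logarithmic factor, a corner can trap the whole swarm (Proposition 4.1).

(iii) On a torus, with analytic data and no speed limit, we prove global tracking with $N\ge h^{-d-\theta}$ agents when the noise is small, down to $D=\exp(-h^{-\beta})$ (Theorem 5.1). The exponent $d$ is optimal, and the statement is false for $D=0$.

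In contrast to [1,4,5,7,8], these tracking theorems assume nothing about the initial swarm, its later behavior or its density-estimation error. Our Lyapunov functional is a smoothed quadratic energy in the tradition of Oelschläger [9]; a related energy appears in [7]. Its coercivity is proved with the test fields used for pressure estimates in compressible flow [10]. For (iii), we show that an analytic velocity field cannot hold many independently perturbed agents on a saddle, even if it anticipates their noise. This combines the thin trapping regions of [11] with a counting argument inspired by data-rate theorems [12].

Section 2 formulates the problem. Section 3 proves tracking under a speed limit, and Section 4 gives the two obstructions. Section 5 treats vanishing noise, and Section 6 concludes.

## 2. Problem Formulation

Let $d\ge2$. We consider two settings.

- **(W)** $\Omega\subset\mathbb R^d$ is a bounded convex domain with reflecting walls, and the speed limit $u_{\max}$ is finite.
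- **(P)** $\Omega=\mathbb R^d/\mathbb Z^d$, all kernels are periodized, and $u_{\max}=\infty$.

Let $K_h(x)=(2\pi h^2)^{-d/2}e^{-|x|^2/(2h^2)}$ with $0<h\le1/2$. The empirical measure, the KDE and its normalization are
$$\mu_t=\frac1N\sum_{i=1}^N\delta_{x_i(t)},\qquad r=K_h*\mu_t,\qquad \hat\rho=\frac{r}{\int_\Omega r\,dx}.$$
Fix $K>0$ and $\bar D>0$. For $0<D\le\bar D$, put $\kappa=K-D$. The feedback of [1] is
$$\hat u=\hat v_d+K\nabla\ln\rho_d-\kappa\nabla\ln r,\qquad u=\operatorname{sat}(\hat u),\tag{1}$$
where $\operatorname{sat}$ is the projection onto the closed ball of radius $u_{\max}$. The agents start at arbitrary points of $\overline\Omega$ and obey
$$dx_i=u(x_i,t)\,dt+\sqrt{2D}\,dW_i-n_i\,dL_i.\tag{2}$$
The $W_i$ are independent Wiener processes. The last term is normal reflection, with $n_i$ a unit vector in the outward normal cone, and it is absent in (P). For fixed $N$ and $h$ the drift is bounded, so (2) has a solution, unique in law, by [13] and Girsanov's theorem.

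We assume the following, with bounds uniform in $t\ge0$.

**(A1)** $\rho_d\in C^1(\overline\Omega\times[0,\infty))$ is a probability density at each time, bounded above and below by positive constants. Its gradient is bounded and Lipschitz in $x$.

**(A2)** The fields $v_d$ and $\hat v_d$ are deterministic, measurable and bounded. Moreover, $v_d$ is bounded in $C^{0,1/2}(\overline\Omega)$ and
$$\int_\Omega\partial_t\rho_d\,\phi\,dx=\int_\Omega\rho_dv_d\cdot\nabla\phi\,dx,\qquad\phi\in H^1(\Omega).$$

**(A3)** In (W), the field $u_d:=v_d+D\nabla\ln\rho_d$ satisfies $|u_d|\le u_{\max}-m_0$ for a fixed $m_0>0$.

The field $u_d$ is the value of $u^\star$ at $\rho=\rho_d$, so (A3) says that exact tracking is strictly feasible. Unless stated otherwise, $c,C,\lambda$ denote positive constants depending only on $\Omega,K,\bar D,u_{\max},m_0$ and the bounds in the assumptions.

Define the tracking error and the reference-velocity error by
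$$F(t)=\operatorname{KL}\bigl(\hat\rho(t)\,\|\,\rho_d(t)\bigr),\qquad\varepsilon(t)=\sup_x|\hat v_d(x,t)-v_d(x,t)|.$$
The objective is to prove, with a small $\delta$ and for all initial positions, that
$$\boxed{\ \mathbb EF(t)\le C\Bigl(e^{-\lambda t}+\delta+\int_0^te^{-\lambda(t-t')}\varepsilon(t')^2\,dt'\Bigr),\qquad t\ge1.\ }\tag{3}$$

**Remark 1.** The truncated Gaussian mixtures of [1] satisfy (A1). If the target speeds are bounded, (A2) holds with $v_d=-\mathcal B(\partial_t\rho_d)/\rho_d$, where $\mathcal B$ is the operator recalled in Section 3.3. The error $\varepsilon$ does not depend on the swarm. It vanishes whenever the controller uses $v_d$ itself, for instance for static targets.

## 3. Speed-Limited Feedback: Dissipation and Convergence

We proceed in three steps. We compare the KDE with a smoothing adapted to the walls, derive a dissipation inequality, and show that the dissipation controls the tracking error. The preparatory results cover both settings. Throughout, $h$ is smaller than a suitable constant.

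### 3.1. Smoothing Estimates

Let $G_t$ be the free kernel of $e^{t\Delta}$, and let $P_t$ be the Neumann heat semigroup of $\Omega$, with kernel $p_t$. In (P), $p_t(x,y)=G_t(x-y)$. In (W), functions are extended by zero in convolutions.

On a bounded convex domain, for $0<t\le1$ and Lipschitz $f\in C^1(\Omega)$,
$$p_t(x,y)+\sqrt t\,|\nabla_xp_t(x,y)|\le Ct^{-d/2}e^{-c|x-y|^2/t},\qquad|\nabla P_tf|\le P_t|\nabla f|.\tag{4}$$
See [14, Theorem 3.2.9] and [15, Theorem 1.2 and (3.4)]. Set
$$s=h^2/4,\qquad Q(x)=h^{-d}e^{-|x|/h},\qquad\ell=Ah\sqrt{\ln(1/h)}.$$
Then $K_h=G_{2s}$ and
$$(1+|x-y|/h)\,p_s(x,y)+h|\nabla_xp_s(x,y)|\le CQ(x-y).\tag{5}$$
We fix $A$ so large that $p_t$, $G_t$ and their gradients are at most $h^2$ whenever $t\le2s$ and $|x-y|\ge\ell/2$.

In (W), let $S$ be the set of points of $\overline\Omega$ within distance $\ell$ of $\partial\Omega$, and let $\Omega'=\overline\Omega\setminus S$. Place the origin in $\Omega$. Fix $A'$ so that the shell $\Sigma=\Omega\setminus(1-A'\ell)\Omega$ contains every point of $\Omega$ within distance $2\ell$ of $\partial\Omega$. In (P), take $S=\Sigma=\emptyset$ and $\Omega'=\Omega$.

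**Lemma 3.1.** *We have $p_t(x,y)\ge G_t(x-y)$. For $x\in\Omega'$, $y\in\overline\Omega$ and $t\le2s$, the difference $p_t(x,y)-G_t(x-y)$ and its $x$-gradient are $O(h)$.*

*Proof.* Only (W) needs an argument. Let $X$ be reflected Brownian motion with generator $\Delta$, started at $x$, and let $y\in\Omega$. By convexity, $(X-y)\cdot n\ge0$ on the boundary. Itô's formula therefore shows that $G_{t-t'}(X_{t'}-y)$ is a submartingale for $t'<t$. Letting $t'\uparrow t$ gives the first claim, which extends to $y\in\overline\Omega$ by continuity.

The second claim follows from the choice of $A$ if $|x-y|\ge\ell/2$. Otherwise, the difference solves the heat equation in $B(x,\ell)$, with zero initial data and boundary values at most $h^2$. The maximum principle and the interior gradient estimate bound it by $h^2$, and its gradient at $x$ by $Ch^2/\ell$. ∎

For a given configuration and time, define
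$$g=P_s\mu,\qquad q=g/\rho_d,\qquad w=P_sq,\qquad\omega=r/\rho_d,\qquad\xi=\nabla\ln\omega .$$
Let $\Lambda(\xi)=\min\{|\xi|^2,|\xi|\}$ in (W) and $\Lambda(\xi)=|\xi|^2$ in (P). The energy and the two dissipation terms are
$$\mathcal E=\int\rho_dq^2\,dx,\qquad J=\int\rho_d|\nabla q|^2\,dx,\qquad\mathcal I=\int_{\Omega'}\omega\Lambda(\xi)\,d\mu .$$
Note that $\mathcal E-1=\int\rho_d(q-1)^2\,dx\ge0$. For $\alpha\in[1/2,1]$, we collect the remainders in
$$R_\alpha=\int_\Sigma q|\nabla q|\,dx+h^\alpha\sqrt{\mathcal EJ}+h\mathcal E .$$

**Lemma 3.2.** *The following hold for every configuration.*

*(a) For $f\in L^2(\Omega)$,*
$$\int\frac{d\mu}r\le C,\qquad\int\frac{|Q*f|^2}r\,d\mu\le C\|f\|_2^2,\qquad\int\frac{|G_s*f|^2}r\,d\mu\le\|f\|_2^2 .$$

*(b) We have $r\le CQ*\mu$, $\ Q*\mu\le CQ*g$, and*
$$\|Q*\mu\|_2^2+\int Q*\mu\,d\mu+h^2J\le C\mathcal E .$$

*(c) Let $\Theta=Q*(q+|\nabla q|)+\|q\|_{H^1}$. Then $\int\Theta^2r^{-1}d\mu\le C(J+\mathcal E)\le Ch^{-2}R_\alpha$, and on $\Omega'$,*
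$$|\nabla w-P_s\nabla q|+|\nabla\omega-P_s\nabla q|+\bigl|\sqrt{\rho_d}\,\nabla\omega-G_s*(\sqrt{\rho_d}\,\nabla q)\bigr|\le Ch\Theta .$$

*(d) We have $\int_SP_s|\nabla q|\,d\mu\le CR_\alpha$. For $f\in\{w,\omega\}$ and every vector field $\psi\in C^{0,\alpha}$,*
$$\Bigl|\int_{\Omega'}\psi\cdot\nabla f\,d\mu-\int g\,\psi\cdot\nabla q\,dx\Bigr|\le C\|\psi\|_{C^{0,\alpha}}R_\alpha .$$

*Proof.* (a) On a cube $\mathcal C$ of side $h$ we have $r\ge ch^{-d}\mu(\mathcal C)$. Thus the measure $\mu/r$ gives each such cube mass at most $Ch^d$. This proves the first bound and $Q*(\mu/r)\le C$. The second bound then follows from $|Q*f|^2\le CQ*|f|^2$.

For the third, put $g_0=G_s*\mu$, so that $r=G_s*g_0$. The Cauchy–Schwarz inequality gives $|G_s*f|^2\le r\,G_s*(|f|^2/g_0)$. Divide by $r$ and integrate against $\mu$.

(b) The first bound follows from $K_h\le CQ$. By (5) and Jensen's inequality, $\int p_s(x,y)e^{-|x-y|/h}dy\ge c$. Hence $Q*g\ge cQ*\mu$, and $\|Q*\mu\|_2^2\le C\mathcal E$. The other bounds follow from $\int Q*g\,d\mu=\int g\,Q*\mu\,dx$ and $h|\nabla g|\le CQ*\mu$.

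(c) The integral bound follows from (a) and (b). On $\Omega'$, replace $p_s$ by $G_s$ using Lemma 3.1, integrate by parts, and apply the trace theorem. This gives
$$|\nabla P_sf-P_s\nabla f|\le Ch\|f\|_{H^1},$$
which for $f=q$ is the estimate for $w$. Lemma 3.1 also gives $r=P_sg+O(h)$ and $\nabla r=\nabla P_sg+O(h)$ on $\Omega'$.

By (5), moving a Lipschitz factor across $P_s$ in $P_sf$ costs $O(h\,Q*|f|)$. Since $\Theta\ge c$, it follows that
$$\rho_d\nabla\omega=\nabla r-r\nabla\ln\rho_d=P_s(\nabla g-g\nabla\ln\rho_d)+O(h\Theta)=P_s(\rho_d\nabla q)+O(h\Theta).$$
Moving $\rho_d$ or $\sqrt{\rho_d}$ outside, and using Lemma 3.1 once more, proves the other two estimates.

(d) The function $P_s(\mathbf 1_S\mu)$ is at most $g$ everywhere and at most $h^2$ outside $\Sigma$. This gives the first bound.

For the second, normalize $\|\psi\|_{C^{0,\alpha}}=1$. Replacing $\nabla f$ by $P_s\nabla q$ costs at most
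$$Ch\int\Theta\,d\mu\le Ch\Bigl(\int\frac{\Theta^2}r\,d\mu\int r\,d\mu\Bigr)^{1/2}\le CR_\alpha .$$
Extending the integral from $\Omega'$ to $\overline\Omega$ costs $CR_\alpha$. The remaining difference is
$$\iint p_s(x,y)\,(\psi(x)-\psi(y))\cdot\nabla q(y)\,dy\,d\mu(x).$$
Its absolute value is at most $Ch^\alpha\int|\nabla q|\,Q*\mu\,dy\le Ch^\alpha\sqrt{\mathcal EJ}$. ∎

### 3.2. Closed-Loop Dissipation

Write $z(t)=\mathbb E\,\mathcal E(t)$ and $\iota=D/(Nh^{d+2})$.

**Proposition 3.1 (Dissipation).** *Suppose that $v_d$ is bounded in $C^{0,\alpha}$ uniformly in time. Then $z$ is locally absolutely continuous and, for a.e. $t$,*
$$z'\le-c\,\mathbb E(\mathcal I+DJ)+C\bigl(\varepsilon^2z+\mathbb ER_\alpha+\iota\bigr).\tag{6}$$

*Proof.* 1. Itô's formula applies to functions in the range of $P_s$ with no reflection term. Indeed, for $u=0$ the compensated process is a martingale by the Markov property. Its integrand is identified in the interior of $\Omega$, where the agent spends almost all of its time. Girsanov's theorem transfers the identity to bounded drifts. Hence, with $\Delta$ the Neumann Laplacian,
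$$dg=D\Delta g\,dt+\frac1N\sum_i\nabla_{x_i}p_s(\cdot,x_i)\cdot\bigl(u(x_i,t)\,dt+\sqrt{2D}\,dW_i\bigr).$$
Now differentiate $\mathcal E=\int g^2/\rho_d$ and use (A2) with $\phi=q^2$. By (5), the Itô correction is at most $CDN^{-1}h^{-2}\|Q\|_2^2\le C\iota$. We obtain
$$\tfrac12z'\le\mathbb E\Bigl[-DJ+\int\nabla w\cdot u\,d\mu-\int g\,u_d\cdot\nabla q\,dx\Bigr]+C\iota .$$

Put $\zeta=u-u_d$. On $S$ we have $|\nabla w\cdot u|\le u_{\max}P_s|\nabla q|$ by (4). Lemma 3.2(d) therefore bounds the bracket by $-DJ+\int_{\Omega'}\nabla w\cdot\zeta\,d\mu+CR_\alpha$. On $\Omega'$ we have $\nabla w=\omega\xi+O(h\Theta)$. For any $\vartheta\in(0,1)$, Young's inequality and Lemma 3.2(c) then bound the bracket by
$$-DJ+\int_{\Omega'}\omega\bigl(\xi\cdot\zeta+\vartheta|\zeta|^2\bigr)d\mu+C_\vartheta R_\alpha .\tag{7}$$

2. Suppose that $D\le K/2$, so that $\kappa\ge K/2$. Let $a=\hat u-u_d=\hat v_d-v_d-\kappa\xi$. Since $\operatorname{sat}$ is a projection that fixes $u_d$, we have $\zeta\cdot a\ge|\zeta|^2$.

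The function $b\mapsto(\operatorname{sat}(u_d+ba)-u_d)\cdot a$ is nondecreasing. By (A3) it equals $b|a|^2$ for $0\le b|a|\le m_0$, and in (P) it does so for all $b$. Hence also $\zeta\cdot a\ge c\Lambda(a)$.

Since $\kappa\,\xi\cdot\zeta\le\varepsilon|\zeta|-\zeta\cdot a$ and $\Lambda(\xi)\le C(\Lambda(a)+\varepsilon^2)$, we get
$$\xi\cdot\zeta\le-c\bigl(|\zeta|^2+\Lambda(\xi)\bigr)+C\varepsilon^2 .$$
Take $\vartheta$ small in (7) and use $\int\omega\,d\mu\le C\mathcal E$. This proves (6).

3. Suppose that $D>K/2$, and let $\kappa_-=\max\{-\kappa,0\}$. Since $\operatorname{sat}$ is monotone and 1-Lipschitz,
$$\xi\cdot\zeta\le\kappa_-|\xi|^2+\varepsilon|\xi|,\qquad|\zeta|\le|\kappa||\xi|+\varepsilon .$$
The last inequality of Lemma 3.2(a) has constant one. Together with Lemma 3.2(c), it gives
$$\mathcal I\le\int_{\Omega'}\omega|\xi|^2d\mu=\int_{\Omega'}\frac{\rho_d|\nabla\omega|^2}r\,d\mu\le(1+\vartheta)J+C_\vartheta R_\alpha .$$
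Thus (7) is at most $-(D-\kappa_--C\vartheta)J-\vartheta\mathcal I+C_\vartheta(\varepsilon^2\mathcal E+R_\alpha)$. Since $D-\kappa_-=\min\{D,K\}\ge K/2$, a small $\vartheta$ again gives (6). ∎

### 3.3. Global Convergence of the Tracking Error

The term $\mathcal I$ sees $\xi$ only at the agents, and it can vanish on clustered configurations. We show that it nevertheless controls the energy up to $R_\alpha$.

We use Bogovskiĭ's linear operator $\mathcal B$. For every $1<p<\infty$, it maps mean-zero functions in $L^p(\Omega)$ boundedly into $W_0^{1,p}(\Omega;\mathbb R^d)$, and $\nabla\cdot\mathcal Bf=f$ [16, Section III.3]. In (P), take $\mathcal B=\nabla\Delta^{-1}$. For $\alpha<1$ and $\nu=(1-\alpha)/d$, Morrey's inequality gives $\|\mathcal Bf\|_{C^{0,\alpha}}\le C\|f\|_{1/\nu}$.

**Proposition 3.2 (Coercivity).** *Let $\alpha\in[1/2,1)$. With constants also depending on $\alpha$, every configuration satisfies*
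$$(\mathcal E-1)\mathcal E^\nu\le C(\mathcal I+R_\alpha),\qquad\int_\Sigma q^2\,dx\le C\ell\,(\mathcal I+\mathcal E+R_\alpha).\tag{8}$$

*Proof.* 1. Let $\|\psi\|_{C^{0,\alpha}}\le1$. Then $|\psi\cdot\xi|\le\Lambda(\xi)+|\psi|^2$ and $|\psi(x)|^2\le2|\psi(y)|^2+C|x-y|$. Since $r\le P_sg$ by Lemma 3.1, we have
$$\int|\psi|^2r\,d\mu\le2\int|\psi|^2g^2\,dx+Ch\mathcal E .$$
Lemma 3.2(d) with $f=\omega$ now gives
$$\Bigl|\int\rho_d\,\psi\cdot\nabla(q^2)\,dx\Bigr|\le C\Bigl(\mathcal I+R_\alpha+\int|\psi|^2q^2\,dx\Bigr).\tag{9}$$
Below, $\vartheta>0$ is a small constant, chosen so that each test field has norm at most one.

2. Since $q>0$, there is $m>0$ for which $f=(q-m)/(q+m)$ has mean zero. Then
$$|f|\le1,\qquad m|f|\le|q-m|,\qquad\int fq^2\,dx=\|q-m\|_2^2 .$$
Consequently,
$$\int|\mathcal Bf|^2q^2\,dx\le2m^2\|\mathcal Bf\|_2^2+2\|\mathcal Bf\|_\infty^2\|q-m\|_2^2\le C\|q-m\|_2^2 .$$
Taking $\psi=\vartheta\mathcal Bf/\rho_d$ in (9) yields $(\vartheta-C\vartheta^2)\|q-m\|_2^2\le C(\mathcal I+R_\alpha)$. Hence
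$$\mathcal E-1\le\int\rho_d(q-m)^2\,dx\le C(\mathcal I+R_\alpha).$$

3. Let $\|f\|_{1/\nu}\le1$, let $\bar f$ be the mean of $f$, and take $\psi=\vartheta\mathcal B(f-\bar f)/\rho_d$ in (9). By duality, $\|q^2\|_{1/(1-\nu)}\le C(\mathcal I+\mathcal E+R_\alpha)$. Hölder's inequality gives $\|q\|_2^{2+2\nu}\le\|q\|_1^{2\nu}\|q^2\|_{1/(1-\nu)}$, and $\|q\|_1\le C$. Therefore
$$\mathcal E^{1+\nu}\le C(\mathcal I+\mathcal E+R_\alpha).$$
This proves the first bound in (8) when $\mathcal E$ exceeds a large constant. Step 2 proves it otherwise.

4. In (W), for $1-A'\ell\le a\le1$,
$$\frac d{da}\int_{a\Omega}q^2=\frac1a\int_{a\Omega}\nabla\cdot(xq^2)\le C\Bigl(\mathcal E+\Bigl|\int_\Omega x\cdot\nabla(q^2)\Bigr|+\int_\Sigma q|\nabla q|\Bigr).$$
Apply (9) with $\psi=\vartheta x/\rho_d$ and integrate in $a$ to get the second bound. ∎

By Jensen's inequality, (6) and (8) combine into
$$z'\le-c\,\mathbb E(\mathcal I+DJ)-c(z-1)z^\nu+C\bigl(\varepsilon^2z+\mathbb ER_\alpha+\iota\bigr).\tag{10}$$

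**Lemma 3.3.** *(a) Every configuration satisfies $F\le C(\mathcal E-1+\ell)$.*

*(b) Let $0\le\delta\le2$, and let $y\ge1/2$ be locally absolutely continuous with*
$$y'\le-c(y-1)_+y^\nu+C(\varepsilon^2+\delta)y .$$
*Then, for $t\ge1$, $y(t)-1$ is bounded by the right side of (3), with constants independent of $y(0)$.*

*Proof.* (a) We have $\|P_sg-\rho_d\|_2\le\|g-\rho_d\|_2+Ch$. On $\Omega'$, $r=P_sg+O(h)$. On $S$, which has volume $O(\ell)$, the bound $0\le r\le P_sg$ gives $|r-\rho_d|\le|P_sg-\rho_d|+\rho_d$. Hence $\|r-\rho_d\|_2^2\le C(\mathcal E-1+\ell)$.

The interior cone property gives $\int_\Omega r\ge c$, so the same estimate holds for $\hat\rho$. Finally, $F\le\int(\hat\rho-\rho_d)^2/\rho_d$.

(b) When $y$ exceeds a constant, $y'\le-cy^{1+\nu}$, so $(y^{-\nu})'\ge c\nu$. Thus $y\le C$ on $[1,\infty)$. There $y'\le-\lambda(y-1)+C(\varepsilon^2+\delta)$, and Gronwall's inequality applies. ∎

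**Theorem 3.1 (Global tracking).** *In setting (W), assume (A1)–(A3). There are $\delta_0,\lambda,C>0$, independent of $N$, $h$, $D$ and the initial positions, such that (3) holds whenever*
$$\delta:=\frac{h\sqrt{\ln(1/h)}}D+\frac D{Nh^{d+2}}\le\delta_0 .$$

*Proof.* Since $D\le\bar D$, a small $\delta_0$ forces $h$ to be small, and $\ell\le C\delta$. Let $R=R_{1/2}$. By the Cauchy–Schwarz inequality and (8), for every $\vartheta\in(0,1)$,
$$R\le C\sqrt{\ell J(\mathcal I+\mathcal E+R)}+h\mathcal E\le\vartheta DJ+C\vartheta^{-1}\delta\,(\mathcal I+\mathcal E+R).$$
If $\delta_0\le c\vartheta^2$, this gives $R\le2\vartheta(\mathcal I+DJ)+C\vartheta^{-1}\delta\mathcal E$. Fix $\vartheta$ so small that the first term is absorbed in (10). Then
$$z'\le-c(z-1)z^\nu+C(\varepsilon^2+\delta)z,$$
and Lemma 3.3 completes the proof. ∎

**Remark 2.** For fixed $D$, $\hat v_d=v_d$ and $h=N^{-1/(d+3)}$, the expected error is $O(N^{-1/(d+3)}\sqrt{\ln N})$ at all times $t\ge C\ln N$. The bound (3) also holds for the squared 1-Wasserstein distance between $\mu_t$ and $\rho_d(t)$, because that distance is at most $C(h+\sqrt{\mathcal E-1})$.

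## 4. Speed-Limited Feedback: Two Obstructions

We next show that Theorem 3.1 needs both a large swarm and a lower bound on the noise.

### 4.1. Saturation by Sampling Noise

For independent samples, a KDE is consistent when $h\to0$ and $Nh^d\to\infty$. This is not enough for control. If $Nh^{d+2}$ is small, fluctuations of the estimated gradient use up all of the available speed. The proof uses Fisher information to obtain local equilibrium, as in [17].

**Theorem 4.1 (Loss of control).** *In setting (W), assume (A1)–(A3) and fix $D\ne K$. Let $h\to0$ and $N\to\infty$ with*
$$Nh^d\to\infty,\qquad N\bigl(h\sqrt{\ln(1/h)}\bigr)^{d+2}\to0 .$$
*Then, for every $t_1>0$ and $\phi\in C^1(\overline\Omega)$, uniformly in the initial positions,*
$$\mathbb E\int\phi\,d\mu_{t_1}-\int P_{Dt_1}\phi\,d\mu_0\longrightarrow0 .\tag{11}$$
*If $\rho_d$ is static and not uniform, then $\liminf_N\mathbb EF(t_1)\ge c>0$ for all large $t_1$.*

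*Proof.* Fix $0<t_0<t_1$. Constants in Steps 1–4 may depend on $D,t_0,t_1$.

1. Let $f_t$ be the joint density of the agents with respect to the uniform law on $\Omega^N$. Let $H_t$ and $I_t$ be its entropy and Fisher information.

By Girsanov's theorem, the joint law has entropy at most $Nu_{\max}^2t/(4D)$ relative to the driftless system. The latter has density at most $C^N$ for $t\ge t_0$. Thus $H_t\le CN$ on $[t_0,t_1]$. Also $f_{t_0}\in L^2$, because the Girsanov density is square integrable.

The entropy identity for the no-flux Fokker–Planck equation with bounded drift gives $H_t'\le-DI_t+u_{\max}\sqrt{NI_t}$. Hence $\int_{t_0}^{t_1}I_t\,dt\le CN$.

2. Fix $L>2$. Call agent $i$ *good* if three conditions hold:

- $x_i\notin S$;
- $B(x_i,2\ell)$ contains at most $LN\ell^d$ agents;
- $B(x_i,\ell)$ contains at least $N\ell^d/L$ agents.

A covering by cubes of diameter less than $\ell$ shows that at most $CN/L$ agents violate the third condition.

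For small $h$, the agents violating either of the first two conditions lie in a union of grid cubes of side $\ell$ with total volume at most $C/L$. There are at most $2^{C\ell^{-d}}\le2^N$ such unions. The number $N'$ of these agents therefore satisfies $\mathbb EL^{N'}\le C^N$ under the uniform law. The entropy inequality gives $\mathbb EN'\le CN/\ln L$ under $f_t$. Thus the expected fraction of agents that are not good is at most $C/\ln L$.

3. Condition on $x_i$, on the set $\mathcal N_i$ of other agents in $B(x_i,\ell)$, and on the positions of all remaining agents. This determines whether $i$ is good. For a good agent, let $T_i$ be the total variation distance between the conditional law of $(x_j)_{j\in\mathcal N_i}$ and the uniform product law on $B(x_i,\ell)$.

The Poincaré inequality on a product of these balls has constant $C\ell^2$, whatever the number of factors. Applied to the square root of the conditional density, it bounds $T_i^2$ by $C\ell^2$ times the conditional Fisher information. Each $j$ belongs to $\mathcal N_i$ for at most $LN\ell^d$ good agents $i$. Therefore
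$$\frac1N\sum_i\mathbb E\bigl[\mathbf 1_{i\text{ good}}T_i^2\bigr]\le\frac{C\ell^2}N\,\mathbb E\sum_{i\text{ good}}\sum_{j\in\mathcal N_i}|\nabla_j\ln f_t|^2\le CL\ell^{d+2}I_t .$$
The time integral of the right side tends to zero.

4. Consider a good agent under the uniform conditional law, with $L$ fixed. Agents outside $B(x_i,\ell)$ contribute $O(h^2)$ to $r(x_i)$ and $\nabla r(x_i)$. The remaining part of $r(x_i)$ has mean of order one and variance $O(1/(Nh^d))$.

The remaining part $Z$ of $\nabla r(x_i)$ has a symmetric law. Moreover, $\sqrt{Nh^{d+2}}\,Z$ is a sum of independent centered vectors of size $O((Nh^d)^{-1/2})$, with total covariance comparable to the identity. By the central limit theorem, $|Z|\to\infty$ in probability. Hence
$$u(x_i,t)+u_{\max}\operatorname{sgn}(\kappa)\,Z/|Z|\longrightarrow0$$
in probability. The conditional mean of $u(x_i,t)$ thus tends to zero, uniformly over good conditionings.

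5. By Itô's formula, the left side of (11) equals
$$\int_0^{t_1}\mathbb E\int\nabla P_{D(t_1-t)}\phi\cdot u\,d\mu_t\,dt .$$
The gradient is bounded by $\|\nabla\phi\|_\infty$. By Steps 2–4, the upper limit of the absolute value is at most $u_{\max}\|\nabla\phi\|_\infty(t_0+C/\ln L)$. Letting $L\to\infty$ and then $t_0\to0$ proves (11).

Step 2 also gives $\mathbb E\mu_{t_1}(S)\to0$, so (11) holds with $\hat\rho(t_1)$ in place of $\mu_{t_1}$. As $t_1\to\infty$, $P_{Dt_1}\phi$ converges uniformly to the average of $\phi$. Choose $\phi$ whose average differs from $\int\phi\rho_d$, and apply Pinsker's inequality. ∎

### 4.2. Trapping at a Wall

Pinning at walls is known for aggregation models with small diffusion [18]. The next example shows that it also occurs under (1).

**Proposition 4.1.** *Let $\Omega=(0,1)^d$, $\rho_d(x)\propto\exp(-x^{(1)}-\dots-x^{(d)})$, $v_d=\hat v_d=0$, $u_{\max}\ge2K\sqrt d$ and $D\le Kh^2/8$. If all agents start at the corner $0$, the probability that some agent leaves $[0,h^2/2)^d$ by time $t$ is at most*
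$$\frac{dNK^2t}{2D}\,e^{-Kh^2/(4D)} .$$

*Proof.* Before the first exit, each component of $\nabla\ln r(x_i)$ has absolute value at most $1/2$. Saturation is then inactive, and each component of the drift is at most $-K/2$.

Let $b=K/(2D)$ and $\varphi(y)=e^{by}-by-1$. Since $\varphi'(0)=0$, reflection does not contribute to $\varphi(x_i^{(k)})$. The drift of this process is at most
$$Db^2e^{by}-\tfrac12Kb(e^{by}-1)=K^2/(4D).$$
Also $\varphi(h^2/2)\ge\frac12e^{Kh^2/(4D)}$, since $bh^2/2\ge2$. Sum over the $dN$ coordinates and apply optional stopping. ∎

If $N$ is polynomial in $1/h$ and $D=ch^2/\ln(1/h)$ with $c$ small, the swarm thus stays in the corner for a time that diverges as $h\to0$.

## 5. Unsaturated Feedback: Tracking at Vanishing Noise

We now work in setting (P), under one further assumption.

**(A4)** Uniformly in time, $v_d$ is Lipschitz in $x$, and $\hat v_d+K\nabla\ln\rho_d$ has a bounded holomorphic extension to a fixed complex neighborhood of the torus.

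This holds for periodized Gaussian mixtures with bounded target speeds and the density-weighted velocities of [1].

For very small $D$, the term $DJ$ in (10) no longer controls the remainder. We bound $J$ by another mechanism. If $h^2J$ is large, many agents sit at unstable points of the feedback field. They must leave these points, and their motion forces dissipation in $\mathcal I$.

### 5.1. Escape from a Saddle

The feedback field reacts to the agents, so it could conceivably keep them at an unstable point. The next lemma excludes this for a large group.

Fix $0<\chi<1$ and let $T=\lceil5\chi^{-2}\rceil$. Let $|V_0|\le1$, and let $M$ be a real symmetric matrix with $\|M\|\le1$ and largest eigenvalue at least $\chi$. Call a measurable field $V(y,t)$, $0\le t\le T$, *admissible* if it is holomorphic on $\{y\in\mathbb C^d:|y|<20\}$, is real for real $y$, and satisfies
$$|V(y,t)-V_0-My|\le\chi^3 .$$

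**Lemma 5.1.** *Let $\chi$ be smaller than a constant depending on $d$. Let $e^{-1/\chi}\le\sigma\le\chi$ and $k\ge\chi^{-d-4}$. Fix real initial points with $|y_i(0)|\le1$ and independent Wiener processes $W_i$, $1\le i\le k$. On an event of probability at least $1/2$, there is no admissible $V$ for which $k/2$ or more of the solutions of*
$$y_i(t)=y_i(0)+\int_0^tV(y_i(t'),t')\,dt'+\sigma W_i(t)$$
*remain in $\{|y|\le2\}$ throughout $[0,T]$.*

*Proof.* Constants in this proof depend only on $d$.

1. Let $\Phi_j$ be the flow of an admissible field from time $j$ to time $j+1$. Since $|V|\le2+|y|$, complex trajectories starting in $|y|<4$ stay in $|y|<15$. Thus $\Phi_j$ is holomorphic and bounded on $|y|<4$. Cauchy's estimates give $\nabla V=M+O(\chi^3)$ on $|y|\le15$, and hence $\nabla\Phi_j=e^M+O(\chi^3)$.

On $|y|\le2$, the Taylor polynomial of $\Phi_j$ of degree $\lceil C/\chi\rceil$ approximates it within $\sigma^3$. These polynomials form a bounded set, in the supremum norm, of a space of dimension at most $C\chi^{-d}$. The set of possible flow maps therefore has a $C\sigma^3$-net, consisting of flow maps, with at most $\exp(C\chi^{-d-1})$ elements. There are at most $\exp(C\chi^{-d-3})$ sequences $(\bar\Phi_j)_{j<T}$ from this net.

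2. Call $W_i$ *regular* if $|W_i(t)-W_i(j)|\le1/\chi$ for all $j<T$ and $t\in[j,j+1]$. This fails with probability at most $CTe^{-c/\chi^2}\le\chi$.

Suppose that $W_i$ is regular and that $y_i$ remains in $|y|\le2$. On $[j,j+1]$, Gronwall's inequality shows that $y_i$ differs from the noiseless trajectory through $y_i(j)$ by $O(\sigma/\chi)$. Let $\bar\Phi_j$ be the net element nearest to $\Phi_j$. Variation of constants gives
$$\bigl|y_i(j+1)-\bar\Phi_j(y_i(j))-\sigma\Xi_{i,j}\bigr|\le C\chi^2\sigma,\qquad\Xi_{i,j}=\int_j^{j+1}e^{M(j+1-t)}dW_i(t).\tag{12}$$

3. Fix a sequence $(\bar\Phi_j)$ and an index $i$. Let $E_i$ be the closed set of values of $(\Xi_{i,j})_{j<T}$ for which some sequence in $|y|\le2$, starting at $y_i(0)$, satisfies (12). We claim that $\mathbb P(E_i)\le C\chi$.

Since $M$ has only $d$ eigenvalues, some $\lambda_*\in(\chi/2,\chi)$ is at distance at least $\chi/(4d+4)$ from its spectrum. Let $\Pi$ be the spectral projection onto the eigenvalues above $\lambda_*$. Let $\mathbf e$ be a unit eigenvector for the largest eigenvalue.

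Take two points of $E_i$ that differ only by $a\mathbf e$ in $\Xi_{i,0}$. The difference $Z_j$ of the corresponding sequences satisfies
$$Z_1=\sigma a\mathbf e+O(\chi^2\sigma),\qquad Z_{j+1}=e^MZ_j+O(\chi^3|Z_j|+\chi^2\sigma)\quad(j\ge1).$$
Put $f_j=|\Pi Z_j|-|Z_j-\Pi Z_j|$. The spectral gap absorbs the term $\chi^3|Z_j|$, so
$$f_{j+1}\ge e^{\lambda_*}f_j-C\chi^2\sigma\qquad(j\ge1).$$
Since $f_T\le4$, iteration gives
$$f_1\le C\chi\sigma+4e^{-\chi(T-1)/2}\le C\chi\sigma .$$
But $f_1\ge\sigma|a|-C\chi^2\sigma$, so $|a|\le C\chi$. The variable $\mathbf e\cdot\Xi_{i,0}$ is Gaussian with variance at least one, and it is independent of the other coordinates in an eigenbasis of $M$. Fubini's theorem proves the claim.

4. For a fixed net sequence, the events "$E_i$ occurs or $W_i$ is not regular" are independent in $i$. A union bound over net sequences and subsets of agents bounds the exceptional probability by
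$$\exp(C\chi^{-d-3})\,2^k(C\chi)^{k/2}\le1/2 .\qquad∎$$

### 5.2. Break-Up of Clusters

Fix $\theta>0$, on which constants may now depend. Set
$$\beta=\frac{\min\{\theta,1/8\}}{40(d+1)},\qquad\gamma=h^\beta,\qquad\tau=h^{3/2},\tag{13}$$
and write
$$Y(t)=\mathbb E(\mathcal I+DJ+\mathcal E)(t),\qquad\bar Y(t)=\frac1\tau\int_t^{t+\tau}Y(t')\,dt' .$$

**Proposition 5.1.** *In setting (P), assume (A1), (A2) and (A4). If $h$ is small, $N\ge h^{-d-\theta}$ and $e^{-1/\gamma}\le D\le h$, then for every $t\ge0$,*
$$h^2\,\mathbb EJ(t)\le C\gamma\bigl(Y(t)+\bar Y(t)\bigr).$$

*Proof.* Put $\chi=\gamma^5$, $\eta=\gamma^{16}$ and $k_0=\chi^{-d-4}$. By (13),
$$\frac{k_0}{N(\eta h)^d}\le\gamma,\qquad\frac{h^{1/8}}{\eta^{d+2}}\le\gamma .\tag{14}$$
Quantities without a time index refer to time $t$. Let $\tilde r=Q*\mu_t$. It changes by a factor of at most $e$ over distances up to $h$.

1. *Reduction to heavy cubes.* We have
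$$J\le C(\|\nabla g\|_2^2+\mathcal E),\qquad\|\nabla g\|_2^2=-\int\Delta r\,d\mu,\qquad-h^2\Delta r\le d\cdot r .$$
Call an agent *unstable* if, at its position,
$$-h^2\Delta r\ge\gamma r,\qquad r\ge\gamma\tilde r,\qquad h|\nabla\ln r|\le\eta .\tag{15}$$
At every other agent, $-h^2\Delta r\le C\gamma\tilde r+Ch^2\eta^{-2}r|\nabla\ln r|^2$. Also $\int r|\nabla\ln r|^2d\mu\le C(\mathcal I+\mathcal E)$.

Partition the torus into equal cubes with diameter between $\eta h/2$ and $\eta h$. In each cube $\mathcal C$ that contains an unstable agent, let $x_{\mathcal C}$ be the position of the first one. Summing over these cubes, we get
$$h^2J\le C\gamma(\mathcal I+\mathcal E)+C\sum_{\mathcal C}\mu(\mathcal C)\,\tilde r(x_{\mathcal C}).\tag{16}$$
Call such a cube *heavy* if $\mu(\mathcal C)\ge\gamma(\eta h)^d\tilde r(x_{\mathcal C})+k_0/N$. By (14), the cubes that are not heavy contribute at most $C\gamma(\|\tilde r\|_2^2+\|\tilde r\|_1)\le C\gamma\mathcal E$.

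2. *Motion costs dissipation.* Lift the paths to $\mathbb R^d$ and define $\mathcal A(x)=N^{-1}\sum_ja_j(x)$, where
$$a_j(x)=\sup_{t\le t'\le t+\tau}\min\Bigl\{1,\frac{|x_j(t')-x_j(t)|}h\Bigr\}\bigl[Q(x-x_j(t))+Q(x-x_j(t'))\bigr].$$
We claim that
$$\mathbb E\int\mathcal A\,d\mu_t\le Ch^{1/8}(Y+\bar Y).\tag{17}$$

Since $D\tau\le h^{5/2}$, the noise displaces agent $j$ by more than $h^{9/8}$ during the interval with probability at most $C\exp(-ch^{-1/4})$. As $a_j\le Ch^{-d}$, this event contributes less than $h$ to (17).

Otherwise, $x_j$ stays within $h^{9/8}$ of the absolutely continuous path $\bar x_j$ obtained by integrating its drift. The weights $Q(x-x_j)$ and $Q(x-\bar x_j)$ are then comparable. Put
$$L_j(x)=\frac1h\int_t^{t+\tau}Q(x-x_j(t'))\,|u(x_j(t'),t')|\,dt' .$$
If $\bar x_j$ is displaced by $b$ on $[t,t']$, it has length at least $\min\{b,h\}$ within distance $h$ of each endpoint. Also, $|\nabla Q|\le Q/h$ gives $Q(x-\bar x_j(t'))\le Q(x-x_j(t))+CL_j(x)$. These two facts yield
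$$a_j(x)\le CL_j(x)+Ch^{1/8}Q(x-x_j(t)).$$

After averaging over $j$ and integrating against $\mu_t$, the last term is at most $Ch^{1/8}\mathcal E(t)$. The first term becomes $Ch^{-1}\int_t^{t+\tau}\!\int\tilde r|u|\,d\mu_{t'}\,dt'$. Since $\tilde r\le CQ*g$, Lemma 3.2(a) at time $t'$ gives
$$\int\tilde r|u|\,d\mu_{t'}\le\Bigl(\int\frac{\tilde r^2}{r_{t'}}\,d\mu_{t'}\int r_{t'}|u|^2d\mu_{t'}\Bigr)^{1/2}\le C\sqrt{\mathcal E(t)\,(\mathcal I+\mathcal E)(t')}.$$
As $\tau/h=h^{1/2}$, this proves (17).

3. *Heavy cubes generate motion.* Condition on the past up to time $t$. Fix a heavy cube and write $x_*=x_{\mathcal C}$. We claim that the event
$$\mathcal A(x_*)\le\eta^{d+2}\,\tilde r(x_*)\tag{18}$$
has conditional probability at most $1/2$.

The cube contains $k\ge k_0$ agents. If half of them moved by more than $\eta h$, we would have
$$\mathcal A(x_*)\ge c\eta h^{-d}\mu(\mathcal C)\ge c\gamma\eta^{d+1}\tilde r(x_*),$$
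which contradicts (18). Under (18), at least $k/2$ of them therefore stay within $2\eta h$ of $x_*$.

Rescale space by $x=x_*+\eta hy$, and measure time from $t$ in units of $\gamma^3h^2$. The interval $[0,T]$ of Lemma 5.1 is covered, because $\gamma^3h^2T\le\tau$. The drift and the noise amplitude become
$$V=\gamma^3h\eta^{-1}u,\qquad\sigma=\sqrt{2D\gamma^3}/\eta\in[e^{-1/\chi},\chi].$$
Set
$$V_0=-\kappa\gamma^3h\eta^{-1}\nabla\ln r(x_*),\qquad M=-\kappa\gamma^3h^2\nabla^2\ln r(x_*).$$
These are determined at time $t$. For small $h$ we have $\kappa\ge K/2$. Then (15) gives $|V_0|\le1$, $\|M\|\le C\gamma^2\le1$ and $\operatorname{tr}M\ge\kappa\gamma^4\ge d\chi$.

It remains to check that $V$ is admissible under (18). For complex $x$ with $|x-x_*|\le h$, real $x'$ and $0\le n\le3$,
$$h^n|\nabla^nK_h(x-x')|\le CQ(x_*-x').$$
Consequently,
$$h^n|\nabla^nr(x)|\le Cr(x_*)/\gamma\quad(n\le3),\qquad h^n|\nabla^n(r_{t'}-r)(x)|\le C\mathcal A(x_*)\quad(n\le1).$$
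Under (18), it follows that $|r_{t'}(x)-r(x_*)|\le r(x_*)/2$ for $|y|<20$. By (A4), $V$ is holomorphic there. Taylor's formula gives
$$|V-V_0-My|\le C\gamma^3\eta^{-1}\bigl(h+\eta^{d+2}\gamma^{-2}+\eta^2\gamma^{-3}\bigr)\le C\eta\le\chi^3 .$$
Thus $V$ is admissible, and Lemma 5.1 proves the claim.

4. *Conclusion.* By Step 3, the conditional expectation of $\mathcal A(x_{\mathcal C})$ is at least $\frac12\eta^{d+2}\tilde r(x_{\mathcal C})$ for each heavy cube. Also $\mathcal A(x_{\mathcal C})\le e\,\mathcal A(x)$ on $\mathcal C$. By (17) and (14),
$$\mathbb E\sum_{\mathcal C\text{ heavy}}\mu(\mathcal C)\,\tilde r(x_{\mathcal C})\le C\eta^{-d-2}\,\mathbb E\int\mathcal A\,d\mu_t\le C\gamma(Y+\bar Y).$$
Insert this in (16). ∎

### 5.3. Global Convergence at Vanishing Noise

**Theorem 5.1.** *In setting (P), assume (A1), (A2) and (A4). Fix $\theta>0$ and let $\beta$ be given by (13). There are $h_0,\lambda,C>0$, independent of $N$, $h$, $D$ and the initial positions, with the following property. If*
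$$h\le h_0,\qquad N\ge h^{-d-\theta},\qquad\exp(-h^{-\beta})\le D\le\min\{\bar D,\,Nh^{d+2}\},$$
*then (3) holds with $\delta=h^{\beta/4}+D/(Nh^{d+2})$. In particular, $\delta\le2h^{\beta/4}$ when $D\le h^2$.*

*Proof.* Take $\alpha=1-\beta/4$ and put $\delta_1=h^{\beta/4}$. Then
$$\mathbb ER_\alpha\le C\delta_1(Y+\bar Y).$$
For $D\le h$, this follows from Proposition 5.1 and the Cauchy–Schwarz inequality. For $D\ge h$, it follows from $h^\alpha\sqrt{\mathcal EJ}\le h^{\alpha-1/2}\sqrt{\mathcal E\,DJ}$. Hence (10) gives, for some constant $C_1$,
$$z'\le-c(Y-z)-c(z-1)z^\nu+C(\varepsilon^2+\iota)z+C_1\delta_1(Y+\bar Y).\tag{19}$$

To remove the forward average $\bar Y$, define
$$\Gamma(t)=\frac1\tau\int_t^{t+\tau}(t+\tau-t')\,Y(t')\,dt',\qquad\text{so that}\qquad\Gamma'=\bar Y-Y .$$
In (P), Lemma 3.2(b) gives $R_1\le C\mathcal E$. Proposition 3.1 with $\alpha=1$ therefore yields $z'\le-cY+Cz$. Integrating over $[t,t+\tau]$ shows that $0\le\Gamma(t)\le Cz(t)$.

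Let $y=z-C_1\delta_1\Gamma$. Then $(1-C\delta_1)z\le y\le z$. In the inequality for $y'$, the last term of (19) is replaced by $2C_1\delta_1Y$. For small $h$, the part $2C_1\delta_1(Y-z)$ is absorbed, and
$$y'\le-c(y-1)_+y^\nu+C(\varepsilon^2+\delta)y .$$
Lemma 3.3(b) bounds $y-1$ for $t\ge1$, and then $z\le y+C\delta_1$. Lemma 3.3(a) gives (3). ∎

**Remark 3.** The exponent $d$ cannot be lowered. If $Nh^d\to0$, then $\hat\rho$ concentrates on a set of vanishing volume, and $F\to\infty$ for every configuration. Some noise is also necessary, since for $D=0$ agents that start at the same point never separate.

## 6. Conclusion

We proved that the KDE implementation of the feedback law in [1] tracks a regular, positive, moving density from every initial configuration and for all time, up to the reference-velocity error. In a convex domain with a strictly feasible speed limit, this holds when $h\sqrt{\ln(1/h)}\ll D\ll Nh^{d+2}$. For fixed $D\ne K$, the required swarm size is sharp up to a logarithm in the regime $Nh^d\to\infty$. On a torus with analytic data and no speed limit, slightly more than $h^{-d}$ agents suffice at small noise, down to a stretched-exponential level.

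The constants depend on the lower bound of $\rho_d$ and have not been optimized, so the theorems do not certify a particular small swarm. Time discretization is not treated. In domains with walls, the range of noise between $h^2/\ln(1/h)$ and $h\sqrt{\ln(1/h)}$ remains open.
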